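# Sharp Limits on the Gain From Budget-Constrained Sequential Risk Prediction in Gaussian Discriminant Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sequential risk prediction spends an average monitoring budget unevenly, following uncertain patients longer than others. We determine how much this can achieve when, given the outcome and baseline covariates, the measurements are Gaussian with a covariance that does not depend on the outcome. Let $a$ be the smallest error attainable within the budget when each patient's schedule is chosen, possibly at random, at baseline. We prove that every sequential rule within the same budget has error at least
$$\max\{\tfrac12-\kappa(\tfrac12-a),\ a^5\},\qquad \kappa=1.63799\ldots.$$
The bound holds for all prevalences, covariances and costs, and for rules that choose adaptively among biomarkers. The constant $\kappa$ and the exponent 5 are both optimal, even for one biomarker with equally costly visits. The exponent exceeds the classical value 4 for identically distributed observations. We also study the population version of the reinforced risk prediction method of Pan et al. (2023). With balanced classes, no covariates, unit costs, an informative first visit and bounded total information, it stops almost every patient at the first visit when the horizon is long relative to the budget.

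**KEYWORDS:** Adaptivity gap; Classification with reject option; Cost-effective; Martingale inequality; Optimal stopping

## 1. Introduction

Repeated biomarker measurements improve the prediction of long-term outcomes, but each visit costs money and delays treatment. Pan et al. (2023) formalized this trade-off as the minimization of misclassification error under a constraint on average cost. Their method, reinforced risk prediction, decides at each visit whether to classify the patient or to wait. In their experiments it matched or improved on rules that follow every patient for the same time. Related methods include those of Trapeznikov and Saligrama (2013) and Qiu, Zheng, and Zhao (2026).

Our goal is to find the largest improvement that any such method could deliver. We work in the Gaussian discriminant model, in which the logistic risk model used by Pan et al. is exactly correct at every visit. We characterize the smallest sequential error compatible with a given nonsequential error, and we determine its exact behavior at both ends of the range. We then show that the regression step of reinforced risk prediction can forfeit the whole benefit of follow-up.

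The classical comparison concerns identically distributed observations. There the sequential probability ratio test is optimal (Wald and Wolfowitz 1948). For Gaussian data it turns a fixed-sample error $a$ into $a^{4+o(1)}$ at the same expected cost (Aivazian 1959). Naghshvar and Javidi (2013) study asymptotic gains with a fixed menu of repeatable experiments, and Li et al. (2026) obtain the factor four in a limiting regime with several information sources. Longitudinal measurements are correlated and unequally informative, so these results do not apply. Our bounds are nonasymptotic and uniform over designs, in the spirit of prophet inequalities (Hill and Kertz 1992).

The closest mathematical work compares a stopped process with the same process stopped at an independent time. Klass (1988) gave such comparisons, up to constants, for moments of random walks. Davis (1976) found the best constant $\nu$ in $E|W_T|\le\nu E\sqrt T$ for Brownian motion $W$. Our constant is $\kappa=\nu\sqrt{\pi/2}$, and Davis's inequality is the limit of ours as the signal vanishes. That limit does not give the bound at positive signal strength, because classification accuracy saturates while $\sqrt T$ does not. Our main technical result is that the constant nevertheless stays the same.

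Section 2 gives the model and the optimal frontier. Section 3 describes the population version of reinforced risk prediction. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

## 2. Sequential and Prescheduled Risk Prediction

### 2.1. Notation and Overview

Let $Y\in\{0,1\}$ be the outcome and $Z$ the baseline information, with $0<P(Y=1\mid Z)<1$. Let $\tilde X\in\mathbb R^m$ collect all measurements that could be taken. We assume
$$\tilde X\mid Y,Z\sim N\{\mu+(2Y-1)\Delta,\ \Sigma\},\tag{1}$$
where $\mu$, $\Delta$ and the nonsingular matrix $\Sigma$ may depend on $Z$. This covers Gaussian trajectories observed with Gaussian noise at given, irregularly spaced times. Measuring the coordinates in $S\subseteq\{1,\ldots,m\}$ costs an arbitrary amount $c(S,Z)\in[0,\infty]$.

A *sequential rule* $d$ requests coordinates one at a time and eventually predicts $Y$. Each of its decisions may use $Z$, the values already seen and independent randomization. A *prescheduled rule* chooses its whole set $S$ from $Z$ and randomization alone. Write $M(d)$ for the error probability and $C(d)$ for the expected cost. For a feasible budget $B$, let $M_{\rm seq}(B)$ and $M_{\rm pre}(B)$ be the infima of $M(d)$ subject to $C(d)\le B$ over the two classes. Both classes may use the true distribution.

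In Pan et al., measurements are taken in time order and the cost depends on the length of follow-up. If there are no covariates, $M_{\rm pre}$ is then the lower convex envelope of the fixed-time error curve.

### 2.2. The Optimal Frontier

Define
$$I(S)=\Delta_S^\top\Sigma_{SS}^{-1}\Delta_S,\qquad \ell(S)=\Delta_S^\top\Sigma_{SS}^{-1}(\tilde X_S-\mu_S).$$
Measuring $S$ adds $2\ell(S)$ to the log-odds. As $S$ grows, $\ell(S)$ behaves like a Brownian motion with drift $2Y-1$, observed at time $I(S)$. This leads to the reference process
$$D_s=(2Y-1)s+W_s,\qquad P(Y=1)=\tfrac12,$$
where $W$ is a standard Brownian motion independent of $Y$. The posterior error when $D_s=x$, and the error after a fixed time $s$, are
$$r(x)=\frac1{1+e^{2|x|}},\qquad \alpha(s)=\Phi(-\sqrt s).$$

For $0\le a\le1/2$, let
$$\Psi(a)=\inf\{Er(D_T):E\alpha(T)\ge a\},$$
where $T$ ranges over randomized stopping times of $D$, and $r(D_T)=\alpha(T)=0$ on $\{T=\infty\}$. By truncation, bounded $T$ suffice. The function $\Psi$ is nondecreasing, and randomization makes it convex.

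**Theorem 1.**

(a) Under (1), $M_{\rm seq}(B)\ge\Psi\{M_{\rm pre}(B)\}$ for all costs and feasible budgets.

(b) For each $a\in(0,1/2)$, there is a sequence of models (1) and integer budgets along which $M_{\rm pre}(B)\to a$ and $M_{\rm seq}(B)\to\Psi(a)$. These models have balanced classes, no covariates, one biomarker and unit cost per visit. The best prescheduled rule follows every patient for exactly $B$ visits, and $\Psi(a)$ is approached by rules that take the visits in time order.

## 3. The Population Version of Reinforced Risk Prediction

Consider model (1) with balanced classes, no covariates and $K$ visits of unit cost, taken in order. Let $r_k$ be the posterior error after visit $k$. For a multiplier $\lambda\ge0$, the backward induction of Pan et al. is
$$J_K=\lambda+r_K,\qquad \delta_k=\Pi_kJ_{k+1},\qquad J_k=\lambda+\min(r_k,\delta_k).$$
Here $\Pi_k$ is least-squares projection onto a constant and linear features of the first $k$ measurements, such as principal component scores. The rule stops at the first $k<K$ with $r_k\le\delta_k$, or otherwise at $K$, and reports the Bayes class. The *population version* uses exact risks and exact projections, so it has no estimation error.

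Changing the sign of $\tilde X-\mu$ preserves its marginal law and every $r_k$. A function of $r_{k+1}$ is therefore uncorrelated with every linear feature. By backward induction, each $\delta_k$ is a constant. With $g_k=\frac12-r_k$ and $b_k=\frac12-\delta_k$, the rule stops at the first $k$ with $g_k\ge b_k$, where
$$b_K=0,\qquad b_k=E\max(g_{k+1},b_{k+1})-\lambda.\tag{2}$$
This is the dynamic program for *independent* rewards $g_k$, as in search theory (Weitzman 1979). The method therefore acts as though each visit redrew the patient's risk from the population.

## 4. Theoretical Results

Let $\nu=1.306929\ldots$ be the positive solution of
$$\nu\int_0^\nu e^{u^2/2}\,du=e^{\nu^2/2},$$
and let $\kappa=\nu\sqrt{\pi/2}=1.63799\ldots$. The first result bounds the advantage over random guessing.

**Theorem 2.** For all $a\in[0,1/2]$,
$$\tfrac12-\Psi(a)\le\kappa(\tfrac12-a).$$
Moreover, $\{\frac12-\Psi(a)\}/(\frac12-a)\to\kappa$ as $a\uparrow\frac12$.

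The second result concerns small errors.

**Theorem 3.** For all $a\in[0,1/2]$, we have $\Psi(a)\ge a^5$. As $a\downarrow0$,
$$\Psi(a)\sim a^5\Big(\frac{16\pi}{5}\log\frac1a\Big)^{5/2}.$$

Combining these results with Theorem 1 gives the following.

**Corollary 1.** Under (1), every sequential rule with $C(d)\le B$ satisfies
$$M(d)\ge\max\big[\tfrac12-\kappa\{\tfrac12-M_{\rm pre}(B)\},\ M_{\rm pre}(B)^5\big].$$
Neither $\kappa$ nor 5 can be replaced by a smaller number, even for one biomarker with unit visit costs.

*Remark 1.* The bound applies, conditionally on the training data, to every estimated rule that meets the budget. For instance, if the best prescheduled error is $0.40$, no learning method can reach $0.336$ at that budget.

The last result shows how far the rule of Section 3 can be from the frontier.

**Theorem 4.** Fix an infinite sequence of measurements whose initial segments satisfy (1), with balanced classes, no covariates and unit costs. Put $s_k=I(\{1,\ldots,k\})$, and assume that $s_1>0$ and $\sup_ks_k<\infty$. For each horizon $K$, choose any $\lambda\ge0$ for which the population reinforced rule has cost at most $B_K$, where $1\le B_K=o(K)$.

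Then, as $K\to\infty$, the rule stops at the first visit with probability tending to one, and its error tends to $\alpha(s_1)$. The fixed-time rule with the same budget has error $\alpha(s_{\lfloor B_K\rfloor})$.

*Remark 2.* Bounded information means that even an unlimited record predicts the outcome imperfectly. Theorem 4 does not contradict the consistency theorem of Pan et al., which takes the linear model for the continuation cost to be correct. It shows that correct risk models at all visits cannot replace that assumption.

## 5. Examples

**Example 1 (Reinforced versus fixed-time prediction).** Fix $\epsilon\in(0,1/4)$. Take conditionally independent measurements with $\alpha(s_1)>\frac12-\epsilon$, $\alpha(s_2)<\epsilon$ and bounded $s_k$. At budget 2, fixed-time prediction has error below $\epsilon$. By Theorem 4, the population reinforced rule has error above $\frac12-\epsilon$ for all large $K$.

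In the next two examples the classes are balanced, $\tilde X_1$ is free and independent of $Y$, and $\tilde X_2$ costs one unit. The variable $N$ is an independent standard normal.

**Example 2 (Logistic risk models do not suffice).** Let $\tilde X_1\sim\text{Bernoulli}(B)$ and $\tilde X_2=\tilde X_1(2Y-1+N)$. The successive log-odds are $0$ and $2\tilde X_2$, so both logistic models hold. Put $h=\Phi(1)-\frac12$. Measuring $\tilde X_2$ exactly when $\tilde X_1=1$ gives error $\frac12-Bh$, whereas $M_{\rm pre}(B)=\frac12-B^2h$. The ratio of the advantages is $1/B$, which is unbounded.

**Example 3 (A common covariance is needed).** Let $\tilde X_1\sim N(0,1)$ and $\tilde X_2=\epsilon(2Y-1)\tilde X_1+N$, so that both classes are Gaussian. Take $B=P(|\tilde X_1|>t)$, and measure $\tilde X_2$ when $|\tilde X_1|>t$. As $\epsilon\to0$, the ratio of the advantages tends to $E(|\tilde X_1|\mid|\tilde X_1|>t)/E|\tilde X_1|$, which is unbounded in $t$.

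## 6. Discussion

In the Gaussian discriminant model, adapting follow-up to accumulating data multiplies the advantage over guessing by at most $1.638$ and the error exponent by at most five. Adaptive choice among several biomarkers does not raise either limit. These are worst-case limits over designs. In a particular study the attainable gain may be much smaller, since no rule can beat the classifier that uses the full record.

In the setting of Section 3, the log-odds is a Markov chain. The true continuation cost is therefore an even function of the current log-odds. This suggests replacing the linear regression by a univariate regression on the absolute fitted log-odds. We have not treated informative visit times, missing outcomes or more than two classes.

## Appendix A. Proof of Theorem 1

Write $D^x_s=x+(2Y-1)s+W_s$, where $Y$ has prior log-odds $2x$. The posterior log-odds is $2D_s^x$, and $D^x$ is Markov with transition density
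$$p_s(x,y)=\frac{\cosh y}{\cosh x}\,\frac{e^{-s/2-(y-x)^2/(2s)}}{\sqrt{2\pi s}}.$$
Its Bayes error at time $s$ is
$$e(x,s)=\frac{e^x\Phi\{-(s+x)/\sqrt s\}+e^{-x}\Phi\{-(s-x)/\sqrt s\}}{2\cosh x}=\frac12\int_s^\infty p_u(x,0)\,du.\tag{3}$$
The second equality follows by differentiating in $s$. In particular, $e(0,s)=\alpha(s)$.

**Step 1: Embedding.** Fix a rule $d$ with $C(d)\le B$. Condition on $Z$, and let $2x$ be the baseline log-odds. Suppose that the rule has seen $S$ and requests $j$. Let $R$ be the residual of $\tilde X_j-\mu_j$ from its within-class regression on $\tilde X_S-\mu_S$. Given $Y$ and the past, $R\sim N\{(2Y-1)\eta,\omega^2\}$ for known $\eta$ and $\omega>0$. The increments of $\ell$ and $I$ are $\eta R/\omega^2$ and $\eta^2/\omega^2$.

We can therefore simulate the rule from $D^x$. If $\eta\ne0$, run $D^x$ for a further time $\eta^2/\omega^2$ and recover $R$ from its increment. If $\eta=0$, draw $R$ independently. For the final set $S$, the time $\tau=I(S)$ is a randomized stopping time of $D^x$, and the conditional error of $d$ is at least $Er(D^x_\tau)$.

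Let $d^\circ$ draw an independent copy of $S$ given $Z$, measure it and report the Bayes class. This prescheduled rule has the same cost as $d$, and its conditional error is $Ee(x,\tau)$.

**Step 2: Balanced classes are extremal.** Let $\sigma$ be the first time that $|D|=|x|$. We claim that
$$e(x,s)\le E\alpha(\sigma+s).\tag{4}$$
Given $D_t=y$, the path on $[0,t]$ is a Brownian bridge plus the line $u\mapsto yu/t$. The event $\{\sigma>t-s\}$ is a symmetric convex set of paths. Translating a centered Gaussian law cannot increase the probability of such a set (Anderson 1955). Hence, for $t>s>0$,
$$P(\sigma\le t-s\mid D_t=0)\le P(\sigma\le t-s).$$
Multiplying by $p_t(0,0)$ and using the strong Markov property gives
$$E\{p_{t-\sigma}(x,0);\ \sigma+s\le t\}\le p_t(0,0)P(\sigma+s\le t).$$
Integrating over $t$ and applying (3) proves (4). The case $s=0$ follows by continuity.

After time $\sigma$, and up to a sign change, $D$ is a copy of $D^x$ independent of $\sigma$. Apply $\tau$ to this copy and put $T=\sigma+\tau$. Treating $Z$ as part of the randomization, we obtain
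$$M(d)\ge Er(D_T),\qquad M_{\rm pre}(B)\le M(d^\circ)\le E\alpha(T).$$
This proves (a).

**Step 3: Attainment.** Define $0=s_0<\cdots<s_K$ by
$$\alpha(s_k)=\tfrac12\{1-k/(K+1)\}.$$
Let $\tilde X_k=D_{s_k}$ and $c(S)=\max S$, with $c(\emptyset)=0$. The fixed-time error is linear in the cost, so $M_{\rm pre}(B)=\alpha(s_B)$ for integer $B\le K$. Take $B=\lceil(K+1)(1-2a)\rceil+1$. Then $M_{\rm pre}(B)\to a$ as $K\to\infty$.

Let $T$ be bounded with $E\alpha(T)\ge a$. For large $K$ we have $s_K\ge T$, and we stop at $k^*=\min\{k\ge1:s_k\ge T\}$. This is a randomized sequential rule, because the path between visits can be filled in with independent Brownian bridges. Its error is at most $Er(D_T)$. Also,
$$k^*\le1+(K+1)\{1-2\alpha(T)\},$$
so its cost is at most $B$. Thus $\limsup M_{\rm seq}(B)\le\Psi(a)$. Part (a) and the continuity of $\Psi$ on $(0,1/2)$ complete the proof. ∎

## Appendix B. Proof of Theorem 2

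Put $H(s)=1-2\alpha(s)$. Since $1-2r(x)=|\tanh x|$, the bound to be proved is
$$E|\tanh D_T|\le\kappa EH(T)\tag{5}$$
for bounded $T$. We dominate $|\tanh D_s|-\kappa H(s)$ by a mean-zero martingale, built by the method of mixtures (Robbins and Siegmund 1970).

### B.1. The Martingale

Let $\gamma=\nu e^{-\nu^2/2}=0.556353\ldots$, $q=11/4$ and $\theta=\theta(\xi)=(q+\xi^2)^{1/2}$. Define
$$U(x,s)=\frac{\gamma}{\sqrt{2\pi}}\int_{\mathbb R}\Big\{\frac{\cosh\theta x}{\cosh x}e^{-(\theta^2-1)s/2}-1\Big\}\frac{d\xi}{\theta^2-1}.$$
The first term in braces is the likelihood ratio of the symmetric drift $\pm\theta$ to the drift $\pm1$. The mixing measure is finite, so optional stopping and Tonelli's theorem give $EU(D_T,T)=0$. By symmetry, (5) follows from the next lemma.

**Lemma 1.** For $x\ge0$ and $s>0$,
$$F(x,s):=\{\kappa H(s)+U(x,s)\}\cosh x-\sinh x\ge0.$$

*Proof.* Let $N$ be standard normal and put $g(s)=\gamma s^{-1/2}e^{-7s/8}$. Differentiation gives
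$$F_{xx}-F=G,\qquad G(x,s)=g(s)\,E\cosh\big(x\sqrt{q+N^2/s}\big).$$
Moreover $F_x(0,s)=-1$. Since $\partial_sU(0,s)=-g(s)/2$, we also have
$$V(s):=F(0,s)=\int_0^{\sqrt s}\big(\nu e^{-u^2/2}-\gamma e^{-7u^2/8}\big)\,du.$$
Solving the differential equation gives
$$F=V\cosh x-\sinh x+\Xi,\tag{6}$$
where
$$\Xi=\int_0^x\sinh(x-y)G(y,s)\,dy=g\sum_{k\ge1}\frac{x^{2k}}{(2k)!}\sum_{j=0}^{k-1}E(q+N^2/s)^j.$$

**Case 1: $s\ge2$.** Dropping $N^2/s$ from the series gives
$$\frac\Xi g-\frac{x^2}{3}\cosh x\ge\sum_{k\ge1}\frac{x^{2k}}{(2k)!}\Big\{\frac{q^k-1}{q-1}-\frac{2k(2k-1)}3\Big\}.$$
The terms with $k\ge4$ are nonnegative. The first three sum to $x^2(1/6-x^2/96+7x^4/3840)$, which is nonnegative because its quadratic factor in $x^2$ has negative discriminant. Since $g(s)\le g(2)=0.06836\ldots<1/14.6$, we obtain
$$\frac{F}{\cosh x}\ge V-1+g\big\{14.6(1-\tanh x)+x^2/3\big\}.$$

The function in braces has second derivative at least $2/3$ on $[0,\infty)$. At $x=2$, its value exceeds $1.858$ and its slope lies in $(0,0.302)$. It is therefore at least $1.858-\frac34(0.302)^2>7/4$ everywhere on $[0,\infty)$.

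It remains to check that $V+\frac74g\ge1$. We have
$$\Big(V+\frac74g\Big)'=\frac g2\Big\{e^{\nu^2/2+3s/8}-1-\frac74\Big(\frac74+\frac1s\Big)\Big\}.$$
The expression in braces increases with $s$ and exceeds $0.03$ at $s=2$. Finally, $V(2)+\frac74g(2)>0.885+0.119>1$.

**Case 2: $0<s\le2$.** We first reduce the claim to a condition on one curve. Put
$$x_0=\nu\sqrt s,\quad F_0=F(x_0,s),\quad F_1=F_x(x_0,s),\quad G_*=G(2x_0/3,s).$$
With $h=x-x_0$,
$$F(x,s)=F_0\cosh h+F_1\sinh h+\int_{x_0}^x\sinh(x-y)G(y,s)\,dy.$$

The integral equals $\cosh h-1$ times a weighted mean of $G$ between $x$ and $x_0$. The weight has mean at least $2x_0/3$. This is clear when $x>x_0$. When $x<x_0$, the weight is proportional to $\sinh(y-x)$, and its mean is at least $x+\frac23(x_0-x)$ because $\sinh u/u$ is increasing. As $G$ is convex and increasing in $x\ge0$, Jensen's inequality gives
$$F(x,s)\ge(F_0+G_*)\cosh h+F_1\sinh h-G_*.$$
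For $A\ge|A'|$ we have $A\cosh h+A'\sinh h\ge(A^2-A'^2)^{1/2}$. It therefore suffices to prove
$$F_0\ge0,\qquad F_1^2\le2F_0G_*.\tag{7}$$

Write $F_0=\sqrt s\,e^{-7s/8}w(s)$ and $F_1=e^{-7s/8}\tilde w(s)$. By (6), $w$ and $\tilde w$ are entire. To express their Taylor coefficients, set
$$t_k=\frac{\nu^{2k}}{(2k)!},\qquad f_n=\frac{(7/8)^n}{n!},\qquad v_n=\int_0^1\{\nu(1-4u^2/7)^n-\gamma(1-u^2)^n\}\,du>0.$$
For $i=k-n-1\ge0$, and with $(-1)!!=1$, set
$$A_{k,n}=(2i-1)!!\sum_{l=0}^n\binom{i+l}{l}q^l.$$
Since $e^{7s/8}V(s)/\sqrt s=\sum_nf_nv_ns^n$, the coefficients are
$$w_n=\sum_{k=0}^nt_kf_{n-k}\Big(v_{n-k}-\frac\nu{2k+1}\Big)+\gamma\sum_{k>n}t_kA_{k,n},$$
$$\tilde w_n=\sum_{k=0}^nt_kf_{n-k}\Big(\frac{2k\,v_{n-k}}\nu-1\Big)+\frac{2\gamma}\nu\sum_{k>n}k\,t_kA_{k,n}.$$

The identity
$$\sum_{k\ge1}(2k-3)!!\frac{z^{2k}}{(2k)!}=1-e^{z^2/2}+z\int_0^ze^{u^2/2}\,du$$
and its derivative, evaluated at $z=\nu$, show that $w_0=\tilde w_0=0$ exactly. In each infinite sum, the ratio of term $k+1$ to term $k$ is at most $\nu^2/(2k+1)$, which controls the truncation error. Evaluating the sums gives the following values, each with error below $10^{-5}$.

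| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $w_n$ | .00896 | .02325 | .01912 | .00737 | .00185 | .00035 | .00005 | .00001 |
| $\tilde w_n$ | .16653 | .03748 | .01991 | .01116 | .00360 | .00080 | .00014 | .00002 |

We next bound the terms of degree at least 9. For a series with nonnegative coefficients, these terms sum to at most $(s/8)^9$ times the value of the series at 8. The signs in (6) express each of $w$ and $\tilde w$ as a difference of two such series. At $s=8$,
$$e^7\cosh x_0<22150,\qquad V<\kappa<1.64,\qquad \Xi_x(x_0,8)\le G(x_0,8)\sinh x_0,$$
and
$$G(x_0,8)\le g(8)\,Ee^{\nu|N|+\nu\sqrt{22}}\le\frac{2\nu}{\sqrt8}\,e^{\nu\sqrt{22}-7}<0.39.$$
Hence the remainder of $w$ is at least $-8000(s/8)^9$, and the remainder of $\tilde w$ is at most $45000(s/8)^9$ in absolute value.

For $s\le2$, the first remainder is absorbed by $w_5s^5$. The terms of $\tilde w$ of degree at least 3, including the remainder, total at most $0.09s^3$ in absolute value. Therefore
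$$w(s)\ge sP(s),\qquad P(s)=0.008+0.023s+0.019s^2+0.007s^3,$$
$$|\tilde w(s)|\le sQ(s),\qquad Q(s)=0.17+0.04s+0.09s^2.$$

Termwise comparison gives $E\cosh(z\sqrt{N^2+y})\ge e^{z^2/2}+\cosh(z\sqrt y)-1$. Taking $z=2\nu/3$ and $y=qs$ yields
$$2\sqrt s\,e^{7s/8}G_*\ge R(s):=1.6+1.1s+0.2s^2.$$
Thus (7) follows if $PR-sQ^2\ge0$. This polynomial equals
$$0.0128+0.0167s+0.0437s^2+0.0045s^3+0.0043s^4-0.0067s^5.$$
After division by $s^5$ it is decreasing in $s$, and it is positive at $s=2$. This proves the lemma. ∎

### B.2. Sharpness

Davis (1976) proved that $\nu$ is the smallest constant for which $E|W_\tau|\le\nu E\sqrt\tau$ holds for all stopping times $\tau$. By truncation, bounded $\tau$ approach this constant.

Fix such a $\tau$. Apply it to the path $u\mapsto\epsilon^{-1/2}D_{\epsilon u}$, and let $T_\epsilon$ be $\epsilon$ times the result. The law of $D$ up to time $s$ has density $e^{-s/2}\cosh W_s$ with respect to Wiener measure. Brownian scaling and dominated convergence give, as $\epsilon\to0$,
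$$E|\tanh D_{T_\epsilon}|\sim\sqrt\epsilon\,E|W_\tau|,\qquad EH(T_\epsilon)\sim\sqrt{2\epsilon/\pi}\,E\sqrt\tau.$$
Hence the supremum of $\{\frac12-\Psi(a)\}/(\frac12-a)$ is $\kappa$. This ratio is nondecreasing in $a$, because $\Psi$ is convex and $\Psi(\frac12)=\frac12$. ∎

## Appendix C. Proof of Theorem 3

Let $E_\theta$ denote expectation when $D$ has drift $\pm\theta$ with equal probabilities, so that $E=E_1$. Put $\beta(s)=e^{s/2}\alpha(s)$. Then $\beta(s)\le\min\{\frac12,(2\pi s)^{-1/2}\}$, and $\beta(s)\sim(2\pi s)^{-1/2}$ as $s\to\infty$.

**Lower bound.** Let $T$ be bounded, and write $x=|D_T|$ and $\varepsilon=Er(D_T)$. A change of measure gives
$$\varepsilon=\tfrac12E_0e^{-x-T/2},\qquad E\alpha(T)\le\tfrac12\varepsilon+\tfrac12E_0\{e^{x-T}\beta(T)\}.\tag{8}$$

For $1/5\le u<1$, put $\theta=(1+u)/(1-u)$ and $\chi(u)=(5u-1)/\{2(1-u)\}$. Then
$$e^{x-T}=(e^{-x-T/2})^u\,(e^{\theta x-\theta^2T/2})^{1-u}\,e^{\chi(u)T}.$$
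Optional stopping gives $E_0e^{\theta x-\theta^2T/2}\le2$. By Hölder's inequality, for every $t>0$,
$$\tfrac12E_0e^{x-T}\le\varepsilon^{1/5},\qquad \tfrac12E_0(e^{x-T};\,T\le t)\le\varepsilon^ue^{\chi(u)t}.\tag{9}$$
The first bound and (8) give $E\alpha(T)\le\frac12(\varepsilon+\varepsilon^{1/5})\le\varepsilon^{1/5}$. Thus $\Psi(a)\ge a^5$.

Now fix $\eta\in(0,1)$ and take $t=(1-\eta)\frac8{25}\log(1/\varepsilon)$. The second bound in (9) equals $\varepsilon$ raised to the power
$$\frac15+\Big(u-\frac15\Big)\Big\{1-\frac{4(1-\eta)}{5(1-u)}\Big\}.$$
This power exceeds $1/5$ when $u$ is slightly above $1/5$. On $\{T>t\}$ we use $\beta(T)\le(2\pi t)^{-1/2}$. Since $\eta$ is arbitrary, we obtain, uniformly in $T$ as $\varepsilon\to0$,
$$E\alpha(T)\le\{1+o(1)\}\,\varepsilon^{1/5}\Big(\frac{16\pi}{25}\log\frac1\varepsilon\Big)^{-1/2}.\tag{10}$$

**Attainment.** Let $T=\inf\{s:|D_s|\ge b+s/4\}$, and let $b\to\infty$. Under drift $\pm3/2$, this time is finite and $T/b\to4/5$ in probability. At time $T$, the density of that law with respect to Wiener measure is $\frac12e^{3x/2-9T/8}\{1+O(e^{-3b})\}$, where $x=b+T/4$. Hence
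$$Er(D_T)\sim E_{3/2}\,e^{-5x/2+5T/8}=e^{-5b/2},$$
$$E\alpha(T)\sim e^{-b/2}E_{3/2}\,\beta(T)\ge\{1-o(1)\}\,e^{-b/2}(8\pi b/5)^{-1/2}.$$
These stopping times attain (10) asymptotically. Inverting (10), with $\log(1/\varepsilon)\sim5\log(1/a)$, gives the stated equivalent for $\Psi(a)$. ∎

## Appendix D. Proof of Theorem 4

By Appendix A, we may write $g_k=\frac12|\tanh D_{s_k}|$. This is a submartingale, and $\bar g:=Eg_1>0$.

Consider inspecting independent variables with the laws of $g_{k+1},\ldots,g_{k+m}$, in that order. At least one must be inspected, each inspection costs $\lambda$, and the reward is the last value seen. Let $v(k,m)$ be the optimal expected net reward. By (2), $b_k=v(k,K-k)$.

The quantity $E\max(g_j,b)$ is nondecreasing in both $j$ and $b$. By induction on $m$, $v(k,m)$ is nondecreasing in $k$. Hence $b_k\ge v(1,K-k)$.

Suppose that $b_1>0$ and $k\le K/2$. If $\lambda\le\bar g/2$, a single inspection shows that $b_k\ge\bar g/2$. If $\lambda>\bar g/2$, let $L$ be the optimal number of inspections for $v(1,K-1)=b_1$. Rewards are at most $1/2$, so $\lambda EL\le1/2$. Truncating $L$ at $K-k$ loses at most
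$$\tfrac12P(L>K-k)\le\frac1{4\lambda(K-k)}\le\frac1{\bar gK}.$$
In both cases,
$$b_k\ge\min\{\bar g/2,\ b_1-1/(\bar gK)\}\qquad(k\le K/2).$$

Suppose now that $\limsup_Kb_1>0$. Then there is an $\eta>0$ such that, along a subsequence, $b_k\ge\eta$ for all $k\le K/2$. Let $s_\infty=\sup_ks_k$. The event $\{\sup_{s\le s_\infty}|D_s|<2\eta\}$ has a positive probability that does not depend on $K$. On this event the rule continues beyond $K/2$. Its cost is then at least a constant times $K$, which contradicts $B_K=o(K)$.

Therefore $\limsup_Kb_1\le0$. Since $g_1>0$ almost surely, $P(g_1\ge b_1)\to1$. The error of the rule thus tends to that of the first-visit Bayes classifier, which is $\alpha(s_1)$. ∎
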